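\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ber}{\mathsf{Bern}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qb}{\bar q}

\title{Is the iterated logarithm in planted clique recovery necessary?\\
\large Sharp bounds for directed broadcast protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a large constant $C$, a planted clique of size $k=C\sqrt n$ can be detected in $O(\log n)$ bits of space, while Mardia's algorithm for recovering it uses $O(\log^*n\cdot\log n)$ bits. The extra factor counts rounds of filtering, in each of which vertices inspect their own edges and announce the result. We ask:
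\begin{quote}
\textit{Can better announcements find the clique in fewer rounds, or find smaller cliques?}
\end{quote}
We answer both questions for directed planted clique in the broadcast congested clique. Each vertex knows its outgoing edges and may broadcast arbitrary functions of them and of earlier messages, with a total budget of $n^{1/2000}$ bits. Fix $\epsilon>0$.
\begin{enumerate}
\item If $k\ge(1+\epsilon)\sqrt{n/e}$, the number of rounds necessary and sufficient for recovery is $\log^*n-\log^*\frac{k}{\sqrt n}\pm O_\epsilon(1)$. Detection with constant error takes one round once $k\ge C\sqrt n$.
\item If $n^{0.24}\le k\le(1-\epsilon)\sqrt{n/e}$, no protocol within the budget finds even one clique vertex with non-vanishing probability, or detects the clique with vanishing error.
\end{enumerate}
Both lower bounds come from showing that no such protocol outperforms belief propagation. The previous lower bound in this model reached $k=n^{1/4-\epsilon}$. Our lower bounds also hold for undirected graphs when each pair of vertices is examined by one designated endpoint, as in Mardia's filter. They are not lower bounds for general space bounded algorithms.
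\end{abstract}

\section{Introduction}

In the planted clique problem, a clique on $k$ random vertices is added to a random graph on $n$ vertices. One may want to \emph{detect} that this has happened, or to \emph{recover} the $k$ vertices. Both tasks take polynomial time when $k=\Omega(\sqrt n)$ \cite{AKS98}, and both are believed to be hard for much smaller $k$.

Mardia \cite{Mar21} asked whether the two tasks also need the same amount of space. For $k\ge C\sqrt n$, counting edges detects the clique in $O(\log n)$ bits. His recovery algorithm uses $O((\log^*n-\log^*\frac k{\sqrt n}+1)\log n)$ bits. It filters the vertices in rounds: a vertex survives if it has many edges to the survivors of the previous round. Survival is recomputed on demand, so each round costs one level of recursion and $O(\log n)$ bits. The same implementation works for any rule, computable in logarithmic space, by which a vertex derives a short message from its own edges and from earlier messages. So the natural route to a logarithmic space algorithm is to look for a better rule.

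\begin{quote}
\textit{Is there any choice of short messages that recovers a clique of size $\Theta(\sqrt n)$ in a constant number of rounds?}
\end{quote}

If we place no computational restriction on the rule, we arrive at the broadcast congested clique. Chen and Grossman \cite{CG19} studied planted clique in this model. As in their work, the graph is directed and each vertex holds its outgoing edges. The \emph{cost} of a protocol is the total number of bits sent by one vertex. Throughout, $\lambda=k^2/n$.

\textbf{Detection:}

In one round every vertex can announce its degree. By Chebyshev's inequality the total detects the clique with error $O(1/\lambda^2)$. In the other direction, \cite{CG19} shows that protocols of cost $n^{o(1)}$ cannot detect cliques of size $n^{1/4-\epsilon}$.

\textbf{Recovery:}

When $\lambda$ is a large constant, the transcript on a planted graph can be far from the transcript on a random graph after a single round. A lower bound for recovery must therefore follow what a protocol learns about the clique, round by round. For one algorithm this is well understood. Deshpande and Montanari \cite{DM15} showed that the signal-to-noise ratio of belief propagation follows the recursion
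\begin{equation}\label{eq:se}
q_0=\lambda,\qquad q_{t+1}=\lambda e^{q_t}.
\end{equation}
This sequence stays below $1$ if $\lambda<1/e$, and eventually grows like a tower of exponentials if $\lambda>1/e$. Our main result is that it also limits every other protocol of small cost. The formal statements are Theorems~\ref{thm:main} and~\ref{thm:rounds}.

\begin{quote}
Let $k\ge n^{0.24}$. Suppose that $\lambda\le(1-\epsilon)/e$, or that $T\le\log^*n$ and $q_T\le\ln\ln\ln n$. With high probability, a unit vector output by a $T$-round protocol of cost at most $n^{1/2000}$ has inner product at most $\sqrt{q_T}+o(1)$ with the indicator vector of the clique, and a vertex output by such a protocol is not in the clique.
\end{quote}

Together with a matching protocol, this gives the following picture for protocols of cost at most $n^{1/2000}$.
\begin{enumerate}
\item If $\lambda\ge(1+\epsilon)/e$, recovery takes $\log^*n-\log^*\frac k{\sqrt n}\pm O_\epsilon(1)$ rounds. So there is an unconditional detection-recovery gap at $k=C\sqrt n$.
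\item If $k\ge n^{0.24}$ and $\lambda\le(1-\epsilon)/e$, recovery is impossible, and so is detection with vanishing error. If moreover $k=o(\sqrt n)$, every test has vanishing advantage.
\end{enumerate}

Some restriction on the cost is needed. For any constant $\lambda$, a protocol of cost $\sqrt n\,\mathrm{polylog}\,n$ can publish an induced subgraph containing many clique vertices and search it exhaustively. We have not optimized the exponent $1/2000$.

Our lower bounds cover the usual undirected problem whenever each pair $\{i,j\}$ is assigned in advance to one endpoint, and only that endpoint examines it. Indeed, discarding one direction of each pair turns the directed distribution into the undirected one. The filter of \cite{Mar21} has this form. Its depth $2(\log^*n-\log^*\frac k{\sqrt n})+3$ is therefore optimal up to the factor $2$ and an additive constant.

\textbf{Open Problem:} Do the same bounds hold when both endpoints see each undirected edge? The question of \cite{Mar21} for general algorithms also remains open. Ruling out every logarithmic space algorithm would separate logarithmic space from polynomial time.

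\subsection{Related Work}

\textbf{Communication and Memory Lower Bounds:} The closest work is \cite{CG19}. We use their observation that the inputs of the vertices become independent once the clique is fixed. Rashtchian, Woodruff, Ye and Zhu \cite{RWYZ21} prove lower bounds of order $n^2/k^4$, up to logarithms, for linear sketches. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26} prove bounds of the same order on memory times passes for planted biclique. These results concern detection, and give nothing at $k=\Theta(\sqrt n)$.

\textbf{Optimality of Belief Propagation:} Deshpande and Montanari \cite{DM15} asked whether $\sqrt{n/e}$ has a computational meaning beyond their algorithm, and proved an analogous threshold for local algorithms on sparse graphs. In related problems, message passing is optimal among first order methods \cite{CMW20} and among low-degree polynomials \cite{MW22,FJSW26}. Sohn and Wein \cite{SW25} obtain the threshold $1/e$ for low-degree estimation of a planted submatrix. These results restrict the form of the algorithm, while we restrict only who sees what and how much is said. The threshold is not a barrier for polynomial time \cite{AKS98}. Kunisky and Mao \cite{KM26} beat it in essentially the time of one matrix multiplication.

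\textbf{Filtering Algorithms:} Filtering in rounds is due to Dekel, Gurel-Gurevich and Peres \cite{DGP14}, and its tower-type acceleration to \cite{Mar21}. Our matching protocol combines these with the belief propagation of \cite{DM15}. The lower bound is our main contribution.

\subsection{Notation and Problem Definition}

\paragraph{Notation:} We write $\log$ for the binary logarithm, and $\log^*y$ for the number of times it must be applied to $y$ to reach a value at most $1$. Let $p=k/n$, so that $\lambda=np^2$. The Euclidean norm is $\|\cdot\|$, and $y^J=\prod_{j\in J}y_j$. The law of a set that contains each $j$ independently with probability $a_j$ is $\Ber(a)$. For a finite measure $\nu$ we write $\nu[g]=\int g\,d\nu$.

A function $g$ on $\{\pm1\}^n$ is identified with its multilinear extension to $\mathbb R^n$. For a set $Y$, $g(Y)$ means $g(\one_Y)$, where $\one_Y\in\{0,1\}^n$ is the indicator vector. Let $\partial_J=\prod_{j\in J}\partial_j$, so that $g(u+y)=\sum_Jy^J\partial_Jg(u)$. We use the Hilbert norms $\|g\|_{u,\rho}^2=\sum_J\rho^{2|J|}(\partial_Jg(u))^2$. The Cauchy--Schwarz inequality and the binomial theorem give
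\begin{equation}\label{eq:norm}
|g(u+y)|\le e^{\|y\|^2/(2\rho^2)}\|g\|_{u,\rho},\qquad
\sum_J\sigma^{2|J|}\|\partial_Jg\|^2_{u,\rho}=\|g\|^2_{u,\sqrt{\rho^2+\sigma^2}}.
\end{equation}

\begin{definition}[Directed planted clique]\ \\
Vertex $i\in[n]$ has a row $X_i\in\{\pm1\}^n$, where $X_{ij}=1$ denotes an edge from $i$ to $j$. The entry $X_{ii}$ is a dummy and may not be read. A row is \emph{planted on $Y$} if it is uniform conditioned on being $1$ on $Y$. Under the null law $\UU$, the rows are independent and uniform. Under the planted law $\PP$, a uniform $k$-subset $K$ is drawn. Given $K$ the rows are independent, those in $K$ are planted on $K$, and the others are uniform.
\end{definition}

Detection is the problem of distinguishing $\PP$ from $\UU$. Recovery is the problem of outputting $K$ under $\PP$.

\subsection{Our Techniques}

\textbf{A public belief vector:}

The messages of vertex $i$ up to round $t$ define a likelihood $f_i^t$ for its row. Suppose the vertices belonged to the clique independently, with probabilities $a_j$. Then the next belief about vertex $i$ would be about $pf_i^{t+1}(a)$. We use this rule to attach a belief vector $a^t$ to the transcript of an arbitrary protocol. Averaged over vertices, the rows still look uniform given the transcript. Jensen's inequality then gives $\|a^{t+1}\|^2\le\lambda e^{\|a^t\|^2}+o(1)$, as in \eqref{eq:se}.

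The main task is to show that the true posterior behaves like $\Ber(a^t)$. The two are not close in total variation, because a protocol can reveal many edges inside the clique without knowing which ones they are. There are two dangers.

\textbf{A few vertices might be exposed:}

Knowing even one clique vertex changes the threshold, so an average bound on information is not enough. We take a high moment of a truncated likelihood ratio, using several independent copies of the clique. For each fixed choice of copies, the truncated product of likelihoods is dominated by a martingale. This shows that the posterior is \emph{spread}: no set of vertices becomes much more likely than it was at the start (Lemma~\ref{lem:spread}).

\textbf{Small errors might be amplified:}

Like the power method, a protocol could amplify a small discrepancy over many rounds. We show that unplanting the columns of a small random sample of the clique hardly changes the transcript (Lemma~\ref{lem:leave}). After this change, the posterior of the sample is explicit. This is a form of the cavity method. It shows that the beliefs of an observer who knows the rest of the clique obey almost the same recursion as $a^t$. Below the threshold, that recursion contracts the hyperbolic (Klein) metric of the unit ball by a factor $\sqrt{\lambda e}$, whatever the protocol (Lemma~\ref{lem:stable}). So the errors do not accumulate.

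Each of these arguments needs the conclusion of the other. We run them together by induction on the rounds.

\section{Protocols}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:null} studies the belief vector under the null law, and Section~\ref{sec:planted} relates it to the planted clique. The theorems are in Section~\ref{sec:theorems}.

\subsection{Model of Computation}\label{sec:model}

A protocol has $T$ rounds. In round $t$ the vertices speak simultaneously. Vertex $i$ broadcasts a string $M_i^t$ of $b_t\ge1$ bits, which is an arbitrary function of $(X_{ij})_{j\ne i}$ and of the transcript $\Pi_{t-1}$ of earlier rounds. The cost is $B=\sum_tb_t\ge T$. The output is an arbitrary function of $\Pi_T$. The values $n,k$ are known, and random coins are allowed.

For the lower bounds we assume that $k\ge n^{0.24}$, that $B\le n^{1/2000}$, and that one of the following holds.
\begin{itemize}
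\item \textbf{Regime (i):} $\lambda\le(1-\epsilon)/e$ for a fixed $\epsilon>0$. Here $q_t\le1-\epsilon$ for all $t$, and we set $\qb=1$.
\item \textbf{Regime (ii):} $T\le\log^*n$ and $q_T\le\ln\ln\ln n$. We set $\qb=q_T+1$.
\end{itemize}
In both regimes $\lambda\le\qb$ and $e^{O(\qb)}\le(\ln\ln n)^{O(1)}$. We take $n$ large and use the parameters
\[
A=n^{1/1000},\quad D=40000,\quad \zeta=A^{-14},\quad H=kA^{-10},\quad m=\lceil A^{200}\rceil,\quad\kappa=pA^2 .
\]
Thus $T\le B\le\sqrt A$, $A^D=n^{40}$ and $m\ln n=o(H)$.

All our estimates are uniform over protocols, so we may fix the coins. We then replace each message, independently with probability $n^{-3}$, by a uniform string. This changes the transcript with probability $o(1)$.

Let $f_i^t(X)$ be proportional to $\prod_{s\le t}\Pr(M_i^s\mid X_i=X,\Pi_{s-1})$, normalized to have mean $1$ on $\{\pm1\}^n$. It does not depend on coordinate $i$. Because of the noise, $0<f_i^t\le(2n^3)^B\le e^{A/2}$ on the cube. The probability of a transcript factors over the vertices, which gives two facts.
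\begin{itemize}
\item If the rows are independent and row $i$ is planted on $Y_i$, then $\Pi_t$ has density $\prod_if_i^t(Y_i)$ with respect to its law under $\UU$. The rows remain independent given $\Pi_t$.
\item Under $\UU$ and given $\Pi_t$, row $i$ has density $f_i^t$. The next messages are independent, and $f_i^{t+1}$ has mean $f_i^t$.
\end{itemize}

Let $w_u(X)=\prod_j(1+u_jX_j)$. If $\E_f$ denotes expectation under the density $f$, then $f(u)=\E_fw_u$. Call $u$ \emph{flat} if $\|u\|_\infty=O(pA)$. For flat $u$ and every $X$, Taylor expansion gives
\begin{equation}\label{eq:w}
\ln w_u(X)=\ip uX-\|u\|^2/2+O(n^{-2/5}).
\end{equation}
If also $\|u\|^2=O(\qb)$, then for $f=f_i^t$ and $1\le r\le D$,
\begin{equation}\label{eq:jensen}
f(u)^r\le\E_fw_u^r\le e^{O(\qb)}f(ru),\qquad f(u)\ge e^{-A}.
\end{equation}
The last bound holds because $f(u)f(-u)\ge\prod_j(1-u_j^2)$ by Cauchy--Schwarz, and $f(-u)\le e^{A/2}$.

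\subsection{A public belief vector}\label{sec:null}

For $i\in[n]$ and $r\in[D]$, define
\[
\ell_{i,r}^0=1,\qquad a_i^t=p\min(\ell_{i,1}^t,A),\qquad
\ell_{i,r}^{t+1}=\ell_{i,r}^t\,\frac{f_i^{t+1}(ra^t)}{f_i^t(ra^t)} .
\]
The vector $a^t$ is flat, and $\|a^0\|^2=\lambda$. Under $\UU$, the processes $\ell_{i,r}^t$ and $f_i^t(Y)$ are positive martingales of mean $1$. Increments that belong to different vertices are conditionally independent. Hence a product with one such factor per vertex also has mean $1$.

Write $\bar f^t=\frac1n\sum_if_i^t$ and $F^t(u)=(pf_i^t(u))_{i\in[n]}$. Let $\cR_t$ be the event that the following hold for all $1\le s\le t$, $i\in[n]$ and $r\in[D]$.
\begin{itemize}
\item[(R1)] $\|a^s\|^2\le\lambda\exp(\|a^{s-1}\|^2)+n^{-1/7}$.
\item[(R2)] $|\ln\ell_{i,r}^s-\ln f_i^s(ra^s)|\le sn^{-1/5}$, \ $\ell^s_{i,r}\le n^2$, \ and \ $\prod_j(1-p+p\ell_{j,1}^s)\le n$.
\item[(R3)] $\|\bar f^s-1\|_{2a^{s-1},1/A}\le(2s-1)n^{-2/5}$ \ and \ $\|\bar f^s-1\|_{2a^s,1/A}\le2sn^{-2/5}$.
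\end{itemize}

We record three consequences. First, on $\cR_t$,
\begin{equation}\label{eq:anorm}
\|a^t\|^2\le q_t+o(1)\le\qb .
\end{equation}
In regime (i) this holds because $q\mapsto\lambda e^q$ has slope at most $1-\epsilon$ on $[0,1]$. In regime (ii) the errors in (R1) grow by a factor at most $O(\qb)^T=n^{o(1)}$.

Second, (R2) and \eqref{eq:jensen} give $\E_{f_i^t}w_{a^t}^D\le n^3$ on $\cR_t$. By Jensen's inequality and \eqref{eq:w},
\begin{equation}\label{eq:moments}
a^t_i=p\ell^t_{i,1},\qquad\E_\UU[f_i^{t+1}(a^t)^D\mid\Pi_t]\le n^3,\qquad\E_\UU[f_i^{t+1}(ra^t)^2\mid\Pi_t]\le A\quad(r=1,2).
\end{equation}

Third, suppose the first half of (R3) holds for $s=t+1$. Let $u,u'$ be flat and within distance $1/A$ of $a^t$. By \eqref{eq:w} and \eqref{eq:norm},
\begin{equation}\label{eq:gram}
p^2\sum_i\E_{f_i^{t+1}}[w_uw_{u'}]=(1+O(n^{-2/5}))\,\lambda e^{\ip u{u'}}\bar f^{t+1}(u+u')=(1+O(n^{-1/3}))\,\lambda e^{\ip u{u'}}.
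\end{equation}

\begin{lemma}[Null transcripts are regular]\label{lem:null}\ \\
$\UU(\cR_T^c)\le n^{-1/20}$.
\end{lemma}
\begin{proof}
Condition on a transcript $\Pi_t$ in $\cR_t$. It suffices to show that $\cR_{t+1}$ fails with probability $O(n^{-1/10}A^3)$.

Let $\xi=r(a^{t+1}-a^t)$. Its coordinates are independent and bounded by $DpA$. They would have mean zero but for the cap at $A$. By (R2) and \eqref{eq:moments}, $\E(\ell_{j,1}^{t+1}-A)_+=O(n^3A^{1-D})$. So Lemma~\ref{lem:perturb} applies to $\xi$ with $\sigma=2DpA$. Moreover, $f_i^{t+1}$ ignores coordinate $i$ and is independent of $(\xi_j)_{j\ne i}$.

\textbf{(R2):} In this round, the ratio $\ell_{i,r}/f_i(ra)$ is multiplied by $f_i^{t+1}(ra^t)/f_i^{t+1}(ra^t+\xi)$. By Lemmas~\ref{lem:smooth} and~\ref{lem:perturb}(c), the logarithm of this factor exceeds $n^{-1/5}$ in absolute value with probability $O((pA^2)^4n^{4/5})$. The union over $i,r$ has probability at most $n^{-1/5}A^9$. The other two conditions fail with probability $O(1/n)$ by Markov's inequality.

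\textbf{(R3):} The polynomials $f_i^{t+1}-f_i^t$ are independent and centered. Lemma~\ref{lem:smooth} and \eqref{eq:moments} give
\[
\E\|\bar f^{t+1}-\bar f^t\|_{2a^t,1/A}^2\le n^{-2}\sum_i\E\|f_i^{t+1}\|^2_{2a^t,1/A}\le4A/n .
\]
With $r=2$, Lemma~\ref{lem:perturb}(b) likewise gives $\E\|f_i^{t+1}(\cdot+\xi)-f_i^{t+1}\|_{2a^t,1/A}\le n^{-1/2}A^3$ for every $i$. By the triangle inequality, the same bound holds for $\bar f^{t+1}$. So each of the two increments in (R3) exceeds $n^{-2/5}$ with probability at most $n^{-1/10}A^3$.

\textbf{(R1):} By (R2) at time $t$, $a_i^{t+1}\le(1+n^{-1/6})pf_i^{t+1}(a^t)$. Now apply Jensen's inequality and \eqref{eq:gram} with $u=u'=a^t$.
\end{proof}

\begin{lemma}[Stability lemma]\label{lem:stable}\ \\
Suppose $\cR_t$ holds. Let $u^0=a^0,u^1,\dots,u^t$ be flat vectors with $\|u^{s+1}-F^{s+1}(u^s)\|\le\zeta A$ for all $s<t$. Then $\|u^t-a^t\|\le\zeta A^2$.
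\end{lemma}
\begin{proof}
Assume the conclusion up to time $s$, and write
\[
a=a^s,\quad z=u^s-a,\quad\alpha=\ip az,\quad c=\lambda e^{\|a\|^2},\quad a'=F^{s+1}(a),\quad z'=F^{s+1}(u^s)-a'.
\]
Both $\|z\|$ and $\alpha$ are $o(1)$. By (R2) and \eqref{eq:moments}, $\|a^{s+1}-a'\|\le n^{-1/7}$. So $u^{s+1}-a^{s+1}$ is within $2\zeta A$ of $z'$.

The $i$th coordinate of $z'-\beta a'$ is $p\,\E_{f_i^{s+1}}[w_{a+z}-(1+\beta)w_a]$. Apply Jensen's inequality, expand the square, and use \eqref{eq:gram}. For $|\beta|\le1$ we obtain
\begin{equation}\label{eq:contract}
\|z'-\beta a'\|^2\le c\left[e^{2\alpha}\big(e^{\|z\|^2}-1\big)+(e^\alpha-1-\beta)^2\right]+n^{-1/4}.
\end{equation}
Taking $\beta=0$ gives $\|z'\|\le O(\qb)\|z\|+n^{-1/8}$. In regime (ii), the accumulated error is therefore at most $O(\qb)^T\zeta A\le\zeta A^2$.

In regime (i), $\|a\|^2$ and $\|a'\|^2$ are at most $1-\epsilon/2$, and $c\le\lambda e\le1-\epsilon$. Consider the norm
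\[
N_a(z)^2=\|z\|^2+\frac{\ip az^2}{1-\|a\|^2}=\max_{\beta\in\mathbb R}\left(\|z-\beta a\|^2-\beta^2\right).
\]
It lies between $\|z\|^2$ and $2\|z\|^2/\epsilon$. The maximum that defines $N_{a'}(z')$ is attained at $\beta=o(1)$. Since $\max_\beta(c(y-\beta)^2-\beta^2)=y^2c/(1-c)$, inequality \eqref{eq:contract} gives
\[
N_{a'}(z')^2\le(1+o(1))\Big(c\|z\|^2+\frac c{1-c}\alpha^2\Big)+n^{-1/4}.
\]
Put $q=\|a\|^2$. The inequality $(2-q)e^q\le e$ gives $c(1-q)\le\lambda e-c\le\lambda e(1-c)$. Hence
\[
N_{a'}(z')^2\le(1+o(1))\,\lambda e\,N_a(z)^2+n^{-1/4}.
\]
Replacing $a'$ by $a^{s+1}$ changes the norm by a factor $1+o(1)$. So $d_s=N_{a^s}(u^s-a^s)$ satisfies $d_0=0$ and $d_{s+1}\le(1-\epsilon/3)d_s+O_\epsilon(\zeta A)$. It follows that $d_{s+1}=O_\epsilon(\zeta A)\le\zeta A^2$.
\end{proof}

\subsection{The beliefs track the planted clique}\label{sec:planted}

Along with $K$, draw a uniform ordered sample $v=(v_1,\dots,v_m)$ of distinct vertices of $K$. The protocol does not see it. Put
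\[
S=\{v_1,\dots,v_m\},\qquad K_h=(K\setminus S)\cup\{v_1,\dots,v_h\}\quad(0\le h\le m),\qquad u^t=F^t(\one_{K_0}).
\]
When discussing round $t+1$, we write $\phi_i=f_i^{t+1}(a^t)$. We call vertex $i$ \emph{accurate} in that round if
\[
|f_i^{t+1}(Y)-f_i^{t+1}(u^t)|\le\zeta\phi_i\qquad\text{for both }Y=K_0\text{ and }Y=K.
\]

We define events $\cG_t$ on triples $(K,v,\Pi_t)$ inductively. The event $\cG_0$ always holds. Given $\cG_t$, each transcript $\Pi_t$ defines a truncated, unnormalized posterior on $k$-sets:
\[
\nu_t(K)=\binom nk^{-1}\prod_{i\in K}f_i^t(K)\cdot\one\{(K,v,\Pi_t)\in\cG_t\text{ for some }v\}.
\]
Let $L_t$ be its total mass. Let $\cS_t$ be the event that $\nu_t(J\subseteq K)\le A(pA)^{|J|}$ for every $J\subseteq[n]$, and let $\cG_t^+=\cG_t\cap\cR_t\cap\cS_t$. Then $\cG_{t+1}$ is the event that $\cG_t^+$ and the following two conditions hold. Here $\Lambda$ is the absolute constant of Lemma~\ref{lem:tail}.
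\begin{itemize}
\item[(G1)] For all $i$ and $h$, $\phi_i\le\sqrt A$ and $f_i^{t+1}(K_h)\le\Lambda\phi_i$.
\item[(G2)] At most $\zeta^2n$ vertices are inaccurate in round $t+1$, and at most $\zeta^2k$ of them lie in $K$.
\end{itemize}

\begin{lemma}[Consequences of the good event]\label{lem:good}\ \\
There is $\Gamma=e^{O(\qb)}$ such that every triple in $\cG_t$ has the following properties.
\begin{enumerate}
\item[(a)] $f_i^t(K)^r\le\Gamma\ell_{i,r}^t$ for all $i\in[n]$ and $r\in[D]$.
\item[(b)] If $\cR_t$ holds, then $\|u^t-a^t\|\le\zeta A^2$.
\item[(c)] $\prod_{i\in K}f_i^t(K)\le e^{H/4}\prod_{i\in K}\ell_{i,1}^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three are trivial for $t=0$. Consider a triple in $\cG_{t+1}$. By (R2) at time $t$, $\ell_{i,r}^{t+1}=(1\pm n^{-1/6})f_i^{t+1}(ra^t)$. So (G1) and \eqref{eq:jensen} give (a).

By (b) at time $t$ and Lemmas~\ref{lem:smooth} and~\ref{lem:perturb}(a), $f_i^{t+1}(u^t)=(1+O(\zeta A^3))\phi_i$. Thus the $i$th coordinate of $u^{t+1}-F^{t+1}(u^t)$ has absolute value at most $p\zeta\sqrt A$ if $i$ is accurate, and $O(p\sqrt A)$ otherwise. The squared norm of this vector is $O(\lambda\zeta^2A)\le\zeta^2A^2$. The same holds in earlier rounds, and every $u^s$ is flat by (G1). Lemma~\ref{lem:stable} gives (b).

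Finally, $f_i^{t+1}(K)/\ell_{i,1}^{t+1}$ is at most $1+O(\zeta A^3)$ if $i$ is accurate, and at most $2\Lambda$ otherwise. Its product over $K$ is at most $\exp(O(\zeta A^3k))\le e^{H/4}$.
\end{proof}

\begin{lemma}[The posterior is spread]\label{lem:spread}\ \\
Let $\Theta=\exp(D^2\lambda\Gamma+n\Gamma A^{-D})=n^{o(1)}$. Then
\[
\E_\UU\sum_{J\subseteq[n]}\left(\frac{\nu_t(J\subseteq K)}{(pA)^{|J|}}\right)^D\le\Theta .
\]
Consequently $\PP(\cG_t\cap\cE)\le\Theta\,\UU(\cE)^{1/2}$ for every event $\cE$ determined by $\Pi_t$, and $\PP(\cG_t\setminus\cG_t^+)\le n^{-1/50}$.
\end{lemma}
\begin{proof}
Fix $k$-sets $K^1,\dots,K^D$, and let $r_i$ be the number of them that contain $i$. Suppose $\prod_c\nu_t(K^c)\ne0$. If $r_i\ge2$, Lemma~\ref{lem:good}(a) bounds the product of the factors $f_i^t(K^c)$ belonging to vertex $i$ by $\Gamma\ell^t_{i,r_i}$. After this substitution each vertex contributes at most one martingale, so
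\[
\E_\UU\prod_c\nu_t(K^c)\le\binom nk^{-D}\Gamma^{|\{i:\,r_i\ge2\}|}.
\]
Now sum over the sets $K^c$ and over $J\subseteq\bigcap_cK^c$. If $x^1,\dots,x^D$ are indicators of independent uniform $k$-sets, the quantity in the lemma is at most
\[
\E\prod_{i=1}^n\Big(1+\Gamma\sum_{c<c'}x_i^cx_i^{c'}+\Gamma(pA)^{-D}\prod_cx_i^c\Big).
\]
This polynomial is multilinear with nonnegative coefficients, and $\E(x^c)^J\le p^{|J|}$. So we may replace every variable by $p$, which gives the bound $\Theta$.

The term $J=\emptyset$ shows that $\E_\UU L_t^D\le\Theta$. Since $\PP(\cG_t\cap\cE)\le\E_\UU[L_t\one_\cE]$, the second claim follows from Cauchy--Schwarz. Markov's inequality gives $\UU(\cS_t^c)\le\Theta A^{-D}$. With Lemma~\ref{lem:null}, this proves the last claim.
\end{proof}

Extend $\nu_t$ to pairs $(K,v)$ by taking $v$ uniform given $K$. We claim that on $\cR_t\cap\cS_t$, for all $h$, $J$ and $Y$,
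\begin{equation}\label{eq:adm}
\nu_t(J\subseteq K_h)\le A(pA)^{|J|},\qquad\nu_t(K_h=Y)\le e^{H/2}\,\Ber(a^t)(Y).
\end{equation}
The first bound is immediate. For the second, note that $\binom nk^{-1}\le(n+1)p^k(1-p)^{n-k}$. Lemma~\ref{lem:good}(c) and \eqref{eq:moments} then give $\nu_t(K)\le(n+1)e^{H/4-k+\lambda}(a^t)^K$. The last condition of (R2) and $\ln(1+y)\ge y-y^2$ give $\sum_ia_i^t\le k+\ln n+O(\qb)$. Hence $\prod_i(1-a^t_i)\ge e^{-k-O(\qb)}/n$, and $\nu_t(K)\le n^3e^{H/4}\Ber(a^t)(K)$. A set $Y=K_h$ arises from at most $n^m$ sets $K$, each no more likely than $Y$ under $\Ber(a^t)$. This proves \eqref{eq:adm}. In particular, Lemmas~\ref{lem:transfer} and~\ref{lem:tail} apply to the law of each $K_h$, with $a=a^t$ and $\alpha=A$.

Let $\QQ$ be the law of $(K,v,\Pi_t)$ when the rows in $K$ are planted only on $K_0$.

\begin{lemma}[Unplanting a few columns]\label{lem:leave}\ \\
Let $W$ be a $[0,1]$-valued function of $(K,v,\Pi_t)$ that vanishes unless $f^t_{v_h}(K_{h-1})\le A$ for all $1\le h\le m$. Then $\E_\PP W\le\E_\QQ W+A^{-40}$.
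\end{lemma}
\begin{proof}
Let $\PP_h$ plant the rows in $K$ on $K_h$, so that $\PP_m=\PP$ and $\PP_0=\QQ$. To compare $\PP_h$ with $\PP_{h-1}$, condition on $K_0$ and on every sampled vertex except $j=v_h$. This fixes $Y=K_{h-1}$ and $K'=K\setminus\{j\}$, and leaves $j$ uniform outside $K'$. Let $\E'$ refer to the law in which the rows in $K'$ are planted on $Y$ and all other rows are uniform. This law does not depend on $j$. With respect to it, the transcript has density $f_j^t(Y)$ under $\PP_{h-1}$ and density $f_j^t(Y)Z_j$ under $\PP_h$, where
\[
Z_j=\prod_{i\in K'}\frac{f_i^t(Y\cup\{j\})}{f_i^t(Y)}=\prod_{i\in K'}(1+\beta_{ij}),\qquad\beta_{ij}=\E'[X_{ij}\mid\Pi_t].
\]
Since $\E'Z_j=1$, this step increases the mean of $W$ by at most $A\,\E_j\E'(Z_j-1)_+=A\,\E_j\E'(1-Z_j)_+$.

We have $(1-Z_j)_+\le|\sum_i\beta_{ij}|+4\sum_i\beta_{ij}^2$. This is trivial if some $\beta_{ij}<-1/2$, and otherwise it follows from $\ln(1+\beta)\ge\beta-\beta^2$. The rows are independent given $\Pi_t$, so $\E'\beta_{ij}\beta_{i'j}=\E'X_{ij}X_{i'j}=0$ for $i\ne i'$. By Pinsker's inequality and the independence of the entries of a row,
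\[
\sum_{j\notin K'}\E'\beta_{ij}^2\le2\sum_{j\notin K'}I(X_{ij};\Pi_t)\le2I(X_i;\Pi_t)\le2B.
\]
The last step uses that, given the past, the other messages of a round are independent of $X_i$ and of the message of $i$. Thus $\E_j\E'\sum_i\beta_{ij}^2=O(pB)$. The $m$ steps together cost $O(mA\sqrt{pB})\le A^{-40}$.
\end{proof}

\begin{lemma}[One more round]\label{lem:step}\ \\
For every $t<T$, $\PP(\cG_t^+\setminus\cG_{t+1})=O(A^{-3})$.
\end{lemma}
\begin{proof}
When a vertex $i$ is fixed, write $f=f_i^{t+1}$ and $\phi=\phi_i$. Let $\omega=f(K)/f_i^t(K)$ if $i\in K$, and $\omega=1$ otherwise. For an event $\cE$ determined by $(K,v,\Pi_t,M_i^{t+1})$ and for $\tau>0$,
\begin{equation}\label{eq:change}
\PP(\cG_t^+\cap\cE)\le\E_\UU\big[\one_{\cR_t\cap\cS_t}\,\nu_t[\omega\one_\cE]\big],\qquad\PP(i\in K,\ f_i^t(K)\le\tau)\le p\tau .
\end{equation}
The first bound is a change of measure. The second holds because $\prod_{j\in K\setminus\{i\}}f_j^t(K)$ has mean $1$ under $\UU$.

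\textbf{Step 1: condition (G1).} Let $\cE$ be the event that (G1) fails at $i$. On $\cR_t\cap\cS_t$, Lemma~\ref{lem:tail} and \eqref{eq:moments} give
\[
\E_\UU[\nu_t(\cE)\mid\Pi_t]\le(m+1)n^{-15}+A\cdot n^3A^{-D/2}\le n^{-14}.
\]
Outside an event of probability $pn^{-2}$ we have $\omega\le1+n^2f(K)$. Lemmas~\ref{lem:transfer} and~\ref{lem:smooth} give $\nu_t[f(K)^2]=O(A\phi^2)$, and $\E_\UU[\phi^2\mid\Pi_t]\le A$. By \eqref{eq:change} and Cauchy--Schwarz, $\PP(\cG_t^+\cap\cE)\le pn^{-2}+O(n^2A\cdot n^{-7})$. The sum over $i$ is at most $1/n$.

Let $\cG'$ be the event that $\cG_t^+$ and (G1) hold. Put $\theta=m/k$ and $y=\one_S/\theta$. An inaccurate vertex is of at least one of two types:
\begin{itemize}
\item type 1, if $|f(y)-f(K)|>\zeta\phi/3$;
\item type 2, if $|f(y)-f(u^t)|>\zeta\phi/3$ or $|f(K)-f(K_0)|>\zeta\phi/3$.
\end{itemize}
We show that on $\cG'$ each type has expected fraction $O(A^{-31})$, both in $[n]$ and in $K$. As $\zeta^2=A^{-28}$, Markov's inequality then completes the proof. We use twice that a binomial variable with integer mean $m$ equals $m$ with probability $\Omega(m^{-1/2})$.

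\textbf{Step 2: type 1.} Suppose first that $S$ contains each vertex of $K$ independently with probability $\theta$. Then $f(y)$ has mean $f(K)$ and variance at most
\[
V(K)=\sum_{\emptyset\ne I\subseteq K}\theta^{-|I|}(\partial_If(K))^2 .
\]
Apply Lemma~\ref{lem:transfer} to the restriction of $\nu_t$ to $I\subseteq K$, and then use \eqref{eq:norm} and Lemma~\ref{lem:smooth}. Since $\kappa/\theta=\lambda A^2/m$,
\[
\nu_t[V]\le O(A)\sum_{I\ne\emptyset}(\kappa/\theta)^{|I|}\|\partial_If\|_{a^t,1/A}^2\le O(A)\,\frac{\lambda A^4}m\,\|f\|^2_{a^t,2/A}\le\frac{A^6\phi^2}m .
\]
As $f$ ignores coordinate $i$, restricting further to $i\in K$ gains a factor $\kappa$. Conditioning on $|S|=m$ costs a factor $O(\sqrt m)$. So Chebyshev's inequality gives
\[
\nu_t(i\text{ has type 1})=O(A^{-66}),\qquad\nu_t(i\in K,\ i\text{ has type 1})=O(pA^{-64}).
\]
If (G1) holds at $i$ and $f_i^t(K)>A^{-31}$, then $\omega\le A^{32}$. By \eqref{eq:change}, the event that $\cG'$ holds and $i$ has type 1 has probability $O(A^{-31})$. Its intersection with $\{i\in K\}$ has probability $O(pA^{-31})$. These are the required bounds.

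\textbf{Step 3: type 2.} Let $W$ be $\one_{\cG'}$ times the average of the fractions of type 2 vertices in $[n]$ and in $K$. By (G1) and Lemma~\ref{lem:leave} at time $t+1$, it suffices to bound $\E_\QQ W$. We may count in $K_0$ instead of $K$, at a cost of $m/k=O(A^{-40})$.

Define $\QQ'$ like $\QQ$, except that $K_0$ is drawn first and $S$ contains each vertex outside $K_0$ independently with probability $\pi=m/(n-k+m)$. As laws of $(K_0,S,\Pi_{t+1})$, we have $\QQ\le O(\sqrt m)\,\QQ'$. By Lemma~\ref{lem:good}(b) and (G1), the event $\cG'$ implies
\begin{equation}\label{eq:C}
\cR_t,\qquad\|u^t-a^t\|\le\zeta A^2,\qquad\max_jf_j^t(K_0)\le A,\qquad f(K_0)\le\Lambda\phi .
\end{equation}
These conditions depend only on $(K_0,\Pi_t,M_i^{t+1})$. Fix values of these variables that satisfy \eqref{eq:C}. Under $\QQ'$, the events $j\in S$ for $j\notin K_0\cup\{i\}$ are now independent, with probabilities
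\[
\frac{\pi f_j^t(K_0)}{1-\pi+\pi f_j^t(K_0)}=(1+O(p+\pi A))\,\theta u_j^t\le2\pi A .
\]
Ignore coordinate $i$, and put $\sigma=A/\sqrt m$. Then $\|\E y-u^t\|\le\sqrt k\,pA+O(p+\pi A)\|u^t\|\le\sigma$, and $\mathrm{Var}\,y_j\le2pA/\theta\le\sigma^2$. Also $f(u^t)\le2\phi$. Lemmas~\ref{lem:perturb}(a) and~\ref{lem:smooth} give
\[
\E(f(y)-f(u^t))^2=O(A^4\phi^2/m).
\]
The vector $\one_S$ also has mean of norm at most $\sigma$ and variances at most $\sigma^2$. Apply the same two lemmas at the point $0$, to $f$ with the coordinates in $K_0$ set to $1$. They give the same bound for $\E(f(K_0\cup S)-f(K_0))^2$.

So $i$ has type 2 with conditional probability $O(A^4/(m\zeta^2))$. Average over $i\in[n]$ and over $i\in K_0$, and multiply by $O(\sqrt m)$. This gives $\E_\QQ W=O(A^{-68}+A^{-40})$.
\end{proof}

\subsection{The threshold and the number of rounds}\label{sec:theorems}

\begin{theorem}\label{thm:main}
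Let $k\ge n^{0.24}$, let $\lambda=k^2/n$, and define $q_t$ by \eqref{eq:se}. Consider a $T$-round protocol of cost at most $n^{1/2000}$ for directed planted clique. Suppose that either (i) $\lambda\le(1-\epsilon)/e$ for a fixed $\epsilon>0$, or (ii) $T\le\log^*n$ and $q_T\le\ln\ln\ln n$.
\begin{enumerate}
\item If the protocol outputs a unit vector $b$, then $\ip b{\one_K}\le\sqrt{q_T}+o(1)$ with probability $1-o(1)$.
\item If it outputs a vertex, that vertex lies in $K$ with probability $o(1)$.
\item In case (i), if it accepts with probability $o(1)$ under $\UU$, then it accepts with probability $o(1)$ under $\PP$. If $\lambda=o(1)$, its acceptance probabilities under $\PP$ and $\UU$ always differ by $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:spread} and~\ref{lem:step} give $\PP(\cG_T^+)\ge1-(T+1)n^{-1/50}-O(TA^{-3})=1-o(1)$. Fix a transcript in $\cR_T\cap\cS_T$, and apply Lemma~\ref{lem:transfer} to $g(x)=\ip b{x-a^T}$. It gives $\nu_T[g^2]=O(1/A)$. By Markov's inequality,
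\begin{equation}\label{eq:track}
\PP\big(|\ip b{\one_K-a^T}|>A^{-1/4}\big)=o(1).
\end{equation}
Part 1 follows from \eqref{eq:anorm}. For part 2, let $b$ be the coordinate vector of the output vertex, and recall that $\|a^T\|_\infty\le pA=o(1)$.

In case (i) we have $\Theta=O(1)$, so Lemma~\ref{lem:spread} gives $\PP(\cE)\le o(1)+O(\UU(\cE)^{1/2})$ for every event $\cE$ determined by the transcript. If $\lambda=o(1)$, then $\Theta=1+o(1)$. Since $\E_\UU L_T\ge\PP(\cG_T)=1-o(1)$, we get $\E_\UU(L_T-1)^2=o(1)$. The likelihood ratio of the transcript is at least $L_T$, so the total variation distance is at most $\E_\UU(1-L_T)_+=o(1)$.
\end{proof}

\begin{theorem}\label{thm:rounds}
Fix $\epsilon>0$, let $\lambda=k^2/n\ge(1+\epsilon)/e$, and put $T^*=\log^*n-\log^*(k/\sqrt n)$. For directed planted clique, the following hold with an absolute constant $C$.
\begin{enumerate}
\item A protocol of cost at most $n^{1/2000}$ with at most $T^*-C$ rounds that outputs one vertex finds a vertex of $K$ with probability $o(1)$.
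\item Some protocol of cost $O_\epsilon(\log n)$ with $T^*+O_\epsilon(1)$ rounds outputs $K$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\log^*\lambda=\log^*(k/\sqrt n)+O(1)$.

\textbf{Lower bound:} The sequence $q_t$ is increasing, so $q_{t+1}\le q_te^{q_t}\le e^{2q_t}$. Hence $y_t=6\max(q_t,1)$ satisfies $y_{t+1}\le6e^{y_t/3}\le2^{y_t}$. If $T\le T^*-C$ with $C$ large, then $\log^*y_T\le T+\log^*y_0\le\log^*n-5$. So $q_T\le\log\log\log\log n$, and Theorem~\ref{thm:main} applies.

\textbf{Filtering:} Call a public vector $b$ an \emph{$s$-witness} if, for a public $\mu>0$,
\[
\ip b{\one_K}\ge\mu,\qquad\|b\|^2\le\mu^2/s,\qquad\|b\|_\infty\le\mu/4 .
\]
Suppose we have an $s_0$-witness, and a fixed set of $\lfloor\gamma n\rfloor$ vertices have not yet used their rows. Here $\gamma>0$ is a constant, and $s_0$ exceeds a large constant $s(\gamma)$. Choose disjoint blocks $N_j$ of these vertices of sizes $\lfloor\gamma_jn\rfloor$, where $\gamma_j=\gamma2^{-j}$ and $1\le j\le\log^*n+O(1)$. With probability $1-o(1)$, $|K\cap N_j|=(1\pm0.1)\gamma_jk$ for every such $j$.

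In round $j$, let $b$ be the current $s_{j-1}$-witness. Each $i\in N_j$ announces whether $\sum_{l\ne i}b_lX_{il}\ge\mu/3$. Let $V_j$ be the set of vertices that say yes. Given $K$ and the past, the answers are independent. By Hoeffding's inequality, each disagrees with membership in $K$ with probability at most $e^{-s_{j-1}/18}$. By the Chernoff bound, except with probability $\exp(-n^{\Omega(1)})$,
\[
|V_j\cap K|\ge\gamma_jk/2,\qquad|V_j|\le2\gamma_jne^{-s_{j-1}/18}+3\gamma_jk .
\]
Then $\one_{V_j}$ is an $s_j$-witness for $s_j=\gamma_j\min(\lambda e^{s_{j-1}/18},k)/20$. As long as $s_j<54\ln n$, the minimum is its first term, and induction gives $s_j\ge e^{s_{j-1}/36}\ge2s_{j-1}$. In particular $s_j/100\ge2^{s_{j-1}/100}$. So $s_j\ge54\ln n$ for some $j\le\log^*n-\log^*s_0+O(1)$.

In the next round $V_{j+1}=K\cap N_{j+1}$, except with probability $n^{-2}$. Finally, every vertex announces whether it has an edge to every other member of this set. All clique vertices do. Any other vertex has edges to all of $K\cap N_{j+1}$ with probability $2^{-|K\cap N_{j+1}|}$, so a union bound shows that we recover $K$.

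If $\lambda\ge s(1)$, the all-ones vector is a $\lambda$-witness, and we are done.

\textbf{Belief propagation:} Suppose $\lambda<s(1)$. Choose $\gamma>0$ with $(1-\gamma)(1+\epsilon)\ge1+\epsilon/2$, and let $\lfloor\gamma n\rfloor$ vertices send constant messages. In round $t+1$, each of the other, active, vertices announces $\prod_{j\ne i}(1+a_j^tX_{ij})$, capped at $n$ and rounded down to a multiple of $1/n$. We include the noise of Section~\ref{sec:model}, and decode every string as a number in $[0,n]$. We run a constant number $T$ of rounds, so regime (ii) applies.

On $\cR_t$ we have $\E_{f_i^t}w_{a^t}^D\le n^3$. So, under $\UU$, the announcement approximates $w_{a^t}(X_i)$ with conditional mean square error at most $n^{-1/2}$. By Markov's inequality and Lemma~\ref{lem:spread}, with $\PP$-probability $1-o(1)$ the variance of $w_{a^t}$ under $f_i^{t+1}$ is at most $n^{-1/4}$ on average over the active vertices. The other vertices have $f_i^{t+1}=1$, and hence $\E_{f_i^{t+1}}w_{a^t}^2\le e^{\|a^t\|^2}$. Since $\PP(\cR_T)=1-o(1)$, (R2) and \eqref{eq:gram} give
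\[
\|a^{t+1}\|^2\ge(1-\gamma-o(1))\,\lambda e^{\|a^t\|^2}\ge(1+\epsilon/3)\|a^t\|^2,
\]
where we used $e^q\ge eq$. So $\|a^T\|^2\ge2s(\gamma)$ for some $T=O_\epsilon(1)$. By \eqref{eq:track}, $a^T/\|a^T\|$ is then an $s(\gamma)$-witness with $\mu=\sqrt{s(\gamma)}$, and filtering finishes the protocol.
\end{proof}

Taking $\gamma=0$ in the last calculation shows that the bound $\sqrt{q_T}$ in Theorem~\ref{thm:main} is attained for every fixed $\lambda>0$ and $T$.

\section{Auxiliary Lemmas}

The parameters are those of Section~\ref{sec:model}. We use two forms of the Bonami--Beckner inequality \cite[Chapters 9 and 10]{OD14}. Let $T_\rho$ multiply the Fourier coefficient of each set $J$ by $\rho^{|J|}$. On the uniform cube, $\|T_\rho g\|_2\le\|g\|_{1+\rho^2}$ for $0\le\rho\le1$, and $\|g\|_4\le\|T_{\sqrt3}\,g\|_2$.

\begin{lemma}\label{lem:smooth}
If $0\le f\le e^A$ on $\{\pm1\}^n$ and $\|u\|_\infty\le1/2$, then $\|f\|_{u,4/A}\le2\max(f(u),e^{-A})$.
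\end{lemma}
\begin{proof}
Let $g(X)=f(u+X/2)$, $M=\max(f(u),e^{-A})$ and $s=64/A^2$. Then $0\le g\le e^A$ and $\E g=f(u)$, so $\E g^{1+s}\le Me^{As}\le M^{1+s}e^{2As}$. Therefore $\|f\|_{u,4/A}=\|T_{8/A}g\|_2\le\|g\|_{1+s}\le2M$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $g$ be multilinear and let $\sigma\le1/A$. Let $\xi$ have independent coordinates, with $\|\E\xi\|\le\sigma$ and $\mathrm{Var}\,\xi_j\le\sigma^2$ for all $j$.
\begin{enumerate}
\item[(a)] $\E(g(u+\xi)-g(u))^2=O(\sigma^2A^2)\|g\|_{u,2/A}^2$.
\item[(b)] $\E\|g(\cdot+\xi)-g\|_{u,1/A}^2=O(\sigma^2A^2)\|g\|^2_{u,4/A}$.
\item[(c)] If also $|\xi_j-\E\xi_j|\le\sigma$ for all $j$, then $\E(g(u+\xi)-g(u))^4=O(\sigma^4A^4)\|g\|^4_{u,2/A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=\E\xi$. By Cauchy--Schwarz, $(g(u+\mu)-g(u))^2\le(e^{\sigma^2A^2}-1)\|g\|_{u,1/A}^2$. The remainder is $\sum_{J\ne\emptyset}(\xi-\mu)^J\partial_Jg(u+\mu)$. By orthogonality and \eqref{eq:norm}, its second moment is at most
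\[
\Sigma:=\sum_{J\ne\emptyset}(3\sigma^2)^{|J|}(\partial_Jg(u+\mu))^2\le e\,\sigma^2A^2\sum_J(3/A^2)^{|J|}\|\partial_Jg\|^2_{u,1/A}=e\,\sigma^2A^2\|g\|^2_{u,2/A}.
\]
This proves (a). For (b), apply (a) to each $\partial_Jg$, sum with weights $A^{-2|J|}$, and use \eqref{eq:norm}. In (c), each $\xi_j-\mu_j$ is the conditional mean of $\sigma$ times a uniform sign, independently over $j$. By multilinearity and Jensen's inequality, passing to these signs can only increase the fourth moment of the remainder. That moment is then at most $\Sigma^2$.
\end{proof}

Now fix $a\in[0,pA]^n$. Call a measure $\nu$ on subsets $Y$ of a ground set in $[n]$ \emph{$\alpha$-admissible} if
\[
\nu(J\subseteq Y)\le\alpha\kappa^{|J|}\text{ for all }J,\qquad\nu\le\alpha e^H\Ber(a).
\]
Restricting such a measure to $I\subseteq Y$, and then deleting the coordinates in $I$, gives an $\alpha\kappa^{|I|}$-admissible measure. The next lemma says that smooth functions of $Y$ stay close to their value at $a$.

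\begin{lemma}\label{lem:transfer}
If $\nu$ is $\alpha$-admissible and $g$ is multilinear, then $\nu[g(Y)^2]\le2\alpha\|g\|_{a,1/A}^2\cdot e$.
\end{lemma}
\begin{proof}
Let $z=\one_Y-a$. Choose an even integer $s\in[H,H+2]$, and put $\tau=(kAs)^{-1/2}$, so that $s\tau\le1$. Consider $\psi=\sum_J\pm\tau^{|J|}z^J$ with arbitrary signs. Under $\Ber(a)$ every moment of every $z_j$ is nonnegative, so
\[
\E_{\Ber(a)}\psi^s\le\E\prod_j(1+\tau z_j)^s\le\prod_j\E e^{s\tau z_j}\le\exp\Big(s^2\tau^2\sum_ja_j\Big)\le e^s .
\]
H\"older's inequality gives $\nu[\psi]\le\alpha^{1-1/s}(\alpha e^{H+s})^{1/s}\le e^2\alpha$. That is, $\sum_J\tau^{|J|}|\nu[z^J]|\le e^2\alpha$. Since $|z_j|\le\one_{j\in Y}+a_j$, we also have $|\nu[z^J]|\le\alpha(2\kappa)^{|J|}$. With $\eta=2\kappa/\tau\le3\lambda A^{-5/2}$, these two bounds give
\begin{equation}\label{eq:tensor}
\sum_J\eta^{-|J|}\nu[z^J]^2\le e^2\alpha^2 .
\end{equation}

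For a set $I$, let $\nu_I$ be obtained by weighting $\nu$ by $(z^I)^2$ and deleting the coordinates in $I$. It is $\alpha(2\kappa)^{|I|}$-admissible, because $z_j^2\le\one_{j\in Y}+a_j$. Write $c_J=\partial_Jg(a)$. Summing over pairwise disjoint $I,J,J'$, we have
\begin{align*}
\nu[g^2]&=\sum_I\sum_{J,J'}c_{I\cup J}\,c_{I\cup J'}\,\nu_I[z^{J\cup J'}]\\
&\le\sum_I\Big(\sum_J(2\eta)^{|J|}c_{I\cup J}^2\Big)\Big(\sum_J\eta^{-|J|}\nu_I[z^J]^2\Big)^{1/2}
\le e\alpha\sum_J(2\kappa+2\eta)^{|J|}c_J^2 .
\end{align*}
The first inequality is Cauchy--Schwarz, together with the fact that a set of size $d$ splits in $2^d$ ways. The second is \eqref{eq:tensor} for $\nu_I$. Finally, $2\kappa+2\eta\le A^{-2}$.
\end{proof}

The last lemma conditions on a maximal over-represented set. This device is standard in work on lifting theorems \cite{GPW20} and sunflowers \cite{ALWZ21}.

\begin{lemma}\label{lem:tail}
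There is an absolute constant $\Lambda$ with the following property. Suppose that $\nu(J\subseteq Y)\le A(pA)^{|J|}$ for all $J$, and that $\nu\le e^{H/2}\Ber(a)$. If $0\le f\le e^A$ on the cube and $f(a)\ge e^{-A}$, then $\nu(f(Y)>\Lambda f(a))\le n^{-15}$.
\end{lemma}
\begin{proof}
Let $\nu'$ be the restriction of $\nu$ to the event in question, and suppose its mass exceeds $n^{-15}$. Choose $Z$ to maximize $\nu'(Z\subseteq Y)/\kappa^{|Z|}$. The maximum is at least $n^{-15}$ and at most $A^{1-|Z|}$, so $|Z|\le15001$. Restrict $\nu'$ to $Z\subseteq Y$ and delete the coordinates in $Z$. The resulting measure has mass $\alpha\ge n^{-15}\kappa^{|Z|}$. It is $\alpha$-admissible, by the maximality of $Z$ and because $n^{15}\le e^{H/2}$.

Let $f_Z$ be $f$ with the coordinates in $Z$ set to $1$. Since $f\ge0$ and $a\ge0$, we have $f_Z(a)\le2^{|Z|}f(a)$. Lemmas~\ref{lem:transfer} and~\ref{lem:smooth}, applied to $f_Z$, give $\alpha\Lambda^2f(a)^2\le8e\alpha\,4^{|Z|}f(a)^2$. This is false for a large enough constant $\Lambda$.
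\end{proof}

\end{document}
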